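# A Sharp Threshold for Reversal-Free General Indices of Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A general index ranks $n$ cases by a positively weighted sum of $d$ variables. We ask when the weights can be chosen so that the $k$ top cases, selected without ties or randomization, have a larger average than the other cases in every variable. Let the data be Gaussian and put $L=k\log(n/k)$. For independent variables with $k=o(n)$ and $d/L\to\delta>0$, the probability that such weights exist tends to one if $\delta<e/2$ and to zero if $\delta>e/2$. For $k=o(n)$, we also locate the sharp threshold for every covariance matrix whose cone of weights has Gaussian width at least of order $\sqrt L$. Finally, suppose that the covariance eigenvalues are bounded away from zero and infinity, that $k\le n/2$, and that $d$ lies between $(\log n)^4$ and a small multiple of $L$. Then, with high probability, a local search finds the weights after $O(n^2)$ exchanges. The upper limit on $d$ is optimal up to a constant factor.

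**Keywords:** chi-bar-squared distribution; general index; phase transition; reversal relation

## 1. Introduction

Suppose that $n$ cases are scored on $d$ variables, that high scores are desirable, and that $k$ cases are to be selected by a weighted sum. One expects the selected group to be better on average in each variable. Sei [1] showed that this fails for the Sustainable Development Goals: the ten countries with the largest simple sum of 17 scores fall below the other 153 countries on two goals. He called this a reversal relation and introduced the quantile general index to remove it.

That index removes reversals only in a randomized sense, because the cases on its separating hyperplane are accepted with fractional probabilities. A published list or an admission decision, however, is a definite set of cases. Example 3 of [1] shows that a definite set without reversals need not exist, and the same paper asks for an algorithm that decides whether it does. This leaves two questions. When does a linear index with the intended property exist, and how can it be found?

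We answer these questions for high-dimensional Gaussian data. The relevant scale is

$$L=k\log(n/k).$$

Table 1 gives the result for independent variables. Choosing the weights from the data gains a logarithmic factor over the simple sum. There is also a range of $d$ in which groups without reversals exist but no linear index selects any of them.

**Table 1.** Thresholds above which reversals occur with high probability, for independent standard normal variables with $k=o(n)$ and $d\to\infty$. Theorem 4 gives the precise statements.

| Selection of the $k$ cases | Threshold |
|---|---|
| Simple sum | $d\log d=L$ |
| Best linear index | $d=(e/2)L\approx1.359\,L$ |
| Best arbitrary group | $d=L/\log 2\approx1.443\,L$ |

Our main result, Theorem 2, allows dependent variables. To each covariance matrix we attach a critical radius $r_*$, defined by an equation in one unknown. If $k=o(n)$ and a width condition holds, the threshold for linear indices is $2L=r_*^2$. Theorem 3 constructs the index, within a constant factor of the largest possible $d$, when the covariance is well conditioned, $k\le n/2$ and $d\ge(\log n)^4$.

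The objective general index [2], which preceded [1], was studied in high dimensions in [3], with consistency of the weights as the goal. Linear separability of a prescribed partition is a classical subject [4]; see [5] for Gaussian samples. The subsets cut off by hyperplanes are the $k$-sets of discrete geometry [6], and thresholds of order $L$ govern the faces of Gaussian polytopes [7]. Finding an arbitrary group without reversals is a sparse form of the binary perceptron problem [8,9]. In our problem the partition is free, and it must satisfy the perceptron constraints and be linearly separable at the same time. We know of no earlier threshold for this combination.

The proofs use Neeman's noise stability inequality [10], Gordon's comparison theorem [11,12], and the face decomposition behind the chi-bar-squared distribution [13,14]. The last row of Table 1 follows readily from [10] and hypercontractivity, and we include it for comparison. The main work concerns the middle row and its extension to dependent variables.

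Section 2 introduces the critical radius, and Section 3 proves the threshold theorem. Section 4 describes the local search. Independent variables are treated in Section 5 and open questions in Section 6. Appendix A contains the remaining proofs.

## 2. Critical Radius for Gaussian Distributions

Let $d\ge2$, let $\Sigma$ be positive definite, and write $x=\Sigma^{1/2}Z$, where $Z$ has the standard Gaussian distribution $\gamma$ on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail. Inequalities between vectors are coordinatewise.

Nonnegative weights and nonnegative score vectors correspond to the mutually dual cones

$$C=\{\Sigma^{1/2}w\mid w\ge0\},\qquad K=\{z\mid \Sigma^{1/2}z\ge0\}=\{z\mid v^\top z\ge0\text{ for all }v\in C\}.$$

Let $\Pi$ be the Euclidean projection onto $C$, and define

$$R(z)=|\Pi z|=\max_{v\in C,\ |v|\le1}v^\top z,\qquad \omega=\mathrm E[R(Z)].$$

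Thus $R(Z)$ is the largest value of $w^\top x$ over $w\ge0$ with $w^\top\Sigma w\le1$. We call $\omega$ the *Gaussian width* of the cone of weights. Put

$$p(r)=\mathrm P(Z\in K,\ R(Z)\ge r),\qquad G(r)=\frac{p(r)}{\bar\Phi(r)}.$$

**Definition 1.** *The critical radius $r_*=r_*(\Sigma)$ is the positive solution of $p(r)=\bar\Phi(r)$.*

The next theorem justifies the definition and shows that $G$ grows rapidly on the scale of $\omega$.

**Theorem 1.** *The function $G$ is continuous and strictly increasing on $[0,\infty)$, with $G(0)<1$ and $G(r)\to\infty$. Hence $r_*$ exists and is unique. For $\lambda>1$ and $0<\eta<1$, there are $\kappa,r_0>0$, depending only on $\lambda$ and $\eta$, such that*

$$G(r)\le e^{-\kappa r^2}\{1+G(\lambda^2r)\}\qquad\text{whenever } r_0\le r\le\omega/\eta.\tag{1}$$

**Proof.** Let $F$ be a face of $C$ of dimension $j\ge1$. Write $Z=T\Theta+Z'$, where $T\Theta$ is the projection onto the span of $F$, $T\ge0$ and $|\Theta|=1$. The variable $T$ is independent of $(\Theta,Z')$ and has the chi density $b_jt^{j-1}\varphi(t)$, with a constant $b_j>0$.

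The polar cone of $C$ is $-K$. Therefore $\Pi Z$ lies in the relative interior of $F$ exactly on the event

$$E_F=\{\Theta\in\operatorname{relint}F,\ -Z'\in K\},$$

and there $R(Z)=T$. Define

$$\pi_j=\sum_{\dim F=j}\mathrm P(E_F),\qquad \pi_j(t)=\sum_{\dim F=j}\mathrm P(E_F,\ t\Theta+Z'\in K)\le\pi_j .$$

If $E_F$ holds and $t\Theta+Z'\in K$ for some $t>0$, then adding $-Z'\in K$ gives $\Theta\in K$. Hence $t'\Theta+Z'\in K$ for all $t'\ge t$, so $\pi_j(t)$ is nondecreasing. The face $\{0\}$ contributes nothing to $p$, because $K\cap(-K)=\{0\}$. Consequently,

$$G(r)=\frac1{\bar\Phi(r)}\int_r^\infty q(t)\varphi(t)\,dt,\qquad q(t)=\sum_{j=1}^d\pi_j(t)\,b_jt^{j-1}.\tag{2}$$

The interiors of $C$ and $K$ intersect. Otherwise, separation would give $z\ne0$ with $z\in K$ and $-z\in C$, and then $-|z|^2\ge0$. Thus $\pi_d(t)=\gamma(C\cap K)>0$, and $q$ increases strictly to infinity. By (2), so does $G$, and $G\ge q$. Also $G(0)=2\gamma(K)<1$, since $d\ge2$.

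To prove (1), split the integral in (2) at $\lambda r$. Since $e^{t^2/2}\bar\Phi(t)$ decreases,

$$G(r)\le q(\lambda r)+e^{-(\lambda^2-1)r^2/2}G(\lambda^2r).$$

Put $J=\eta^2r^2/\{8\log(4\lambda/\eta)\}$ and $s=\eta r/4$. The terms of $q(\lambda r)$ with $j-1\ge J$ sum to at most

$$\lambda^{-J}q(\lambda^2r)\le\lambda^{-J}G(\lambda^2r).$$

The other terms sum to at most $(4\lambda/\eta)^J\tilde q(s)=e^{2s^2}\tilde q(s)$, where $\tilde q(t)=\sum_j\pi_jb_jt^{j-1}$.

The function $\tilde q\varphi$ is the density of $R(Z)$ on $(0,\infty)$. Since $R$ is 1-Lipschitz and $\omega\ge4s$, Gaussian concentration gives, for $s\ge1$,

$$\tilde q(s)\varphi(s+1)\le\mathrm P(R(Z)\le s+1)\le e^{-(3s-1)^2/2}.$$

Hence $e^{2s^2}\tilde q(s)\le\sqrt{2\pi}\,e^{-2s^2+4s}$. Together these bounds give (1). $\square$

## 3. Reversal-Free Indices for Finite Samples

Let $x_{(1)},\dots,x_{(n)}$ be independent with distribution $N(0,\Sigma)$. A common nonzero mean would change nothing. A *group* is a set $S\subset\{1,\dots,n\}$ of size $k\ge1$, and its gap vector is

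$$\Delta_S=\frac1k\sum_{t\in S}x_{(t)}-\frac1{n-k}\sum_{t\notin S}x_{(t)}.$$

**Definition 2.** *A group $S$ is reversal-free if $\Delta_S>0$. It is realizable if there are $w>0$ and $c\in\mathbb R$ such that $w^\top x_{(t)}-c$ is positive for $t\in S$ and negative for $t\notin S$. If both properties hold, we call $w^\top x-c$ a reversal-free general index.*

The parameters $k$, $d$ and $\Sigma$ may depend on $n$. "With high probability" means with probability tending to one as $n\to\infty$.

**Theorem 2.** *Assume that $k/n\to0$ and*

$$\liminf_{n\to\infty}\ \omega^2/L>0.\tag{3}$$

*(a) If $\liminf 2L/r_*^2>1$, then with high probability a reversal-free general index exists.*

*(b) If $\limsup 2L/r_*^2<1$, then with high probability none exists.*

Condition (3) says that the problem is high-dimensional. If the eigenvalues of $\Sigma$ lie in $[1/M,M]$, then taking $w$ proportional to the positive part $x^+$ gives

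$$\omega\ge\frac{\mathrm E|x^+|}{\sqrt M}\ge\frac{\sum_i\mathrm E[x_i^+]}{\sqrt{Md}}\ge\frac1M\sqrt{\frac d{2\pi}}.\tag{4}$$

In that case (3) holds whenever $\liminf d/L>0$.

We now prepare the proof. Let $Y$ be the standard Gaussian $n\times d$ matrix with rows $(\Sigma^{-1/2}x_{(t)})^\top$. For a set $S$ of any size $0<j<n$, put

$$\sigma_j=\{j(1-j/n)\}^{-1/2},\qquad a_S=\sigma_j\Big(\mathbf 1_S-\frac jn\mathbf 1\Big),\qquad Z_S=Y^\top a_S .$$

Since $|a_S|=1$, the vector $Z_S$ has distribution $\gamma$. For a group, $\Delta_S=\sigma_k\Sigma^{1/2}Z_S$, so $S$ is reversal-free exactly when $Z_S\in\operatorname{int}K$. The number of groups is at most $e^{L+k}$, and $k=o(L)$ if $k/n\to0$. Write $\tau=\sqrt{2L}$.

The following lemmas assume $k/n\to0$ and are proved in Appendix A. The first says that the vectors $Z_S$ hit every prescribed set that is large enough.

**Lemma 1.** *Fix $0<\varepsilon<1$. If $A=A_n\subset\mathbb R^d$ is a Borel set with $\gamma(A)\ge e^{-(1-\varepsilon)L}$, then with high probability $Z_S\in A$ for some group $S$.*

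The other two show that realizability is governed by the single number $R(Z_S)$.

**Lemma 2.** *Fix $0<\eta<1$. With high probability, every realizable group satisfies $R(Z_S)\ge(1-\eta)\tau$.*

**Lemma 3.** *Fix $0<\eta<1$ and assume $\omega\ge\eta\tau$. There is $\kappa=\kappa(\eta)>0$ such that, for large $n$, every group $S$, and every $z\in K$ with $R(z)\ge(1+\eta)\tau$,*

$$\mathrm P(S\text{ is not realizable}\mid Z_S=z)\le e^{-\kappa L}.$$

**Proof of Theorem 2.** Choose $0<\eta_0<1$ with $\omega\ge\eta_0\tau$ for large $n$.

(a) Choose $\lambda>1$ with $\tau\ge\lambda^2r_*$ for large $n$. Apply (1) at $r=\tau/\lambda^2$, where $G(r)\ge1$. This gives $G(\tau)\ge e^{\kappa_1L}$ for a constant $\kappa_1>0$. Take $0<\eta\le\eta_0$ with $(1+\eta)^2\le1+\kappa_1/2$. Since $G$ increases,

$$p((1+\eta)\tau)\ge G(\tau)\,\bar\Phi((1+\eta)\tau)\ge e^{-(1-\kappa_1/2+o(1))L}.$$

Let $\kappa_2$ be the constant of Lemma 3 for this $\eta$, and fix $0<\varepsilon<\min(\kappa_1/2,\kappa_2,1)$. For large $n$ we can choose a Borel set

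$$A\subset\{z\in\operatorname{int}K\mid R(z)\ge(1+\eta)\tau\}\quad\text{with}\quad\gamma(A)=e^{-(1-\varepsilon)L}.\tag{5}$$

By Lemma 3, the expected number of nonrealizable groups with $Z_S\in A$ is at most

$$e^{L+k}\,e^{-(1-\varepsilon)L}\,e^{-\kappa_2L}\to0 .$$

By Lemma 1, with high probability some group has $Z_S\in A$. With high probability, that group is therefore both realizable and reversal-free.

(b) Choose $\lambda>1$ with $\lambda^2\tau\le r_*$ for large $n$. Applying (1) at $r=\tau$ gives $G(\tau)\le2e^{-2\kappa L}$. Fix $0<\eta<\min(\kappa,1)$. The expected number of reversal-free groups with $R(Z_S)\ge(1-\eta)\tau$ is at most

$$e^{L+k}\,G(\tau)\,\bar\Phi((1-\eta)\tau)\le2e^{k+2(\eta-\kappa)L}\to0 .$$

Lemma 2 completes the proof. $\square$

Without the requirement of realizability, we obtain the threshold for the separability problem of [1].

**Proposition 1.** *Let $k/n\to0$ and $H=-\log\mathrm P(x>0)$, with no condition on $\omega$. With high probability, a reversal-free group exists if $\liminf L/H>1$, and none exists if $\limsup L/H<1$.*

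**Proof.** The first claim is Lemma 1 with $A=\operatorname{int}K$. For the second, the expected number of reversal-free groups is at most $e^{L+k-H}$. $\square$

## 4. Construction by Local Search

Equation (11) of [1] says that the weights of the quantile general index are the reciprocals of the randomized gaps. They thus form the gradient of the concave function $\sum_i\log\Delta_i$. A concave function need not attain its maximum over the convex hull of the $\Delta_S$ at a vertex, which explains the ties.

We combine a concave barrier with a convex term proportional to $R(Z_S)^2$. The barrier is a regularized minimum of the kind used in [15,16]. Obtaining strict separation from a local maximum of a convex quadratic is an idea of Bang [17].

Assume that the eigenvalues of $\Sigma$ lie in $[1/M,M]$, and regard $\Sigma$ as known. For a standard Gaussian vector $g\in\mathbb R^n$, put

$$\tau_k=\mathrm E\Big[\max_{|S|=k}a_S^\top g\Big],\qquad u_S=\frac{\sqrt d}{\sigma_k\tau_k}\Delta_S,\qquad\zeta=\frac{\sqrt d\,\sigma_k}{\tau_k}.$$

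Exchanging $s\in S$ for $t\notin S$ adds $\zeta(x_{(t)}-x_{(s)})$ to $u_S$. With $\varepsilon=1/(4\sqrt M)$ and a constant $\mu>0$, define $\Psi=\Psi_0+\mu\Psi_1$ by

$$\Psi_0(u)=\max_{y<\min_iu_i}\Big\{y-\frac{\varepsilon}{3d}\sum_{i=1}^d\Big(\frac\varepsilon{u_i-y}\Big)^3\Big\},\qquad\Psi_1(u)=\max_{v\ge0}\frac{v^\top u-v^\top\Sigma v/2}{d}.\tag{6}$$

Evaluating $\Psi$ requires a concave maximization in one variable and a convex quadratic program.

**Definition 3.** *The exchange procedure starts from any group $S$. As long as some exchange increases $\Psi(u_S)$ by more than $\zeta^2$, it makes such an exchange. It returns the final group and the weights*

$$w_i=\Big(\frac\varepsilon{u_i-y}\Big)^4+\mu v_i>0,\tag{7}$$

*where $y$ and $v$ are the maximizers in (6) at the final $u=u_S$.*

The next theorem includes the case of a fixed acceptance ratio $k/n\le1/2$. Its proof is in Appendix A.

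**Theorem 3.** *For each $M\ge1$ there are $\mu,c_M>0$ with the following properties. Let $k\le n/2$, and let the eigenvalues of $\Sigma$ lie in $[1/M,M]$.*

*(a) If $(\log n)^4\le d\le c_ML$, then with high probability the exchange procedure stops after $O(n^2)$ exchanges from every initial group. The final group is reversal-free and is realized by the weights (7).*

*(b) If $d\ge100M^2L$, then with high probability there is no reversal-free group.*

For well-conditioned matrices, this shows that the threshold lies within the range covered by Theorem 2.

**Corollary 1.** *Let the eigenvalues of $\Sigma$ lie in $[1/M,M]$ for a fixed $M$. Then $r_*^2=O(d)$ as $d\to\infty$. If $k/n\to0$ and $d\ge(\log n)^4$, both conclusions of Theorem 2 hold without assuming (3).*

**Proof.** Suppose that $r_*^2/d\to\infty$ along a sequence with $d\to\infty$. Take $n=d^2$ and $k=\lceil2d/(c_M\log d)\rceil$, so that $L\sim2d/c_M$. Then (3) holds by (4), and Theorem 2(b) contradicts Theorem 3(a). This proves the first claim.

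The hypothesis of Theorem 2(b) now implies $L=O(d)$, and hence (3). For part (a), use Theorem 3(a) for those $n$ with $d\le c_ML$, and Theorem 2(a) for the others. $\square$

**Remark 1.** For arbitrary integer data, deciding whether a reversal-free group exists is NP-complete already for $d=2$. Given integers $b_1,\dots,b_n$ with sum zero, take $k=n/2$, $x_{(1)}=(b_1+1,-b_1+1)^\top$ and $x_{(t)}=(b_t,-b_t)^\top$ for $t>1$. A group is reversal-free exactly when $1\in S$ and $\sum_{t\in S}b_t=0$. This encodes the partition problem with equal cardinalities [18].

## 5. Application to Independent Variables

**Theorem 4.** *Let $\Sigma=I$, $k/n\to0$ and $d\to\infty$. Each conclusion below holds with high probability.*

*(a) Suppose that $d/L\to\delta\in(0,\infty]$. A reversal-free general index exists if $\delta<e/2$. If $\delta>e/2$, none exists, even when weights of arbitrary signs are allowed.*

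*(b) Suppose that $d/L\to\delta$. A reversal-free group exists if $\delta<1/\log2$, and none exists if $\delta>1/\log2$.*

*(c) The group selected by the simple sum is reversal-free if $\limsup(d\log d)/L<1$, and is not if $\liminf(d\log d)/L>1$.*

By rescaling, parts (a) and (b) hold for every diagonal $\Sigma$.

**Proof.** (a) Both $C$ and $K$ are the nonnegative orthant, on which $R(z)=|z|$. Thus $p(r)=2^{-d}\,\mathrm P(\chi_d^2\ge r^2)$. For $y>1$, Cramér's theorem gives

$$\frac1d\log G(\sqrt{yd})\to-\log2-\frac{y-1-\log y}2+\frac y2=\frac12\log\frac{ey}4 .$$

Since $4/e>1$ and $G$ increases, $r_*^2/d\to4/e$. Hence $2L/r_*^2\to e/(2\delta)$. Condition (3) follows from (4), so Theorem 2 applies.

The proof of Lemma 2 remains valid with $C$ replaced by $\mathbb R^d$. It then shows that, with high probability, every group cut off by any hyperplane has $|Z_S|\ge(1-\eta)\tau$. Since $|z|=R(z)$ on $K$, the proof of Theorem 2(b) also excludes signed weights.

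(b) Apply Proposition 1 with $H=d\log2$.

(c) The selected group depends only on $g=Y\mathbf 1/\sqrt d$, which is independent of $Y(I-\mathbf 1\mathbf 1^\top/d)$. Its vector $Z_S$ is therefore distributed as

$$d^{-1/2}\Big(\max_{|S|=k}a_S^\top g\Big)\mathbf 1+h-\bar h\mathbf 1,$$

where $h\sim\gamma$ is independent of $g$ and $\bar h$ is the average of its coordinates. By (A1) below and concentration, the maximum is asymptotic to $\sqrt{2L}$ in probability. Also $\min_i(h_i-\bar h)$ is asymptotic to $-\sqrt{2\log d}$ in probability. Comparing the two proves the claim. $\square$

**Remark 2.** Suppose that $e/2<\delta<\infty$. Then $d<n$ for large $n$, so the quantile general index with acceptance ratio $k/n$ exists almost surely ([1], Theorem 3). Without ties it would be a reversal-free general index. With high probability it therefore has ties, and no other choice of weights selects a reversal-free group without ties. If $\delta>1/\log2$, every way of resolving the ties that selects $k$ cases produces a reversal.

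## 6. Discussion

For Gaussian data with $k=o(n)$ satisfying (3), we have determined when a positive linear index can select a definite group without reversals. The covariance matrix enters the threshold only through $r_*$. For independent variables, each place on the list supports about $(e/2)\log(n/k)$ variables. Enlarging the pool of candidates thus helps only logarithmically, while lengthening the list helps almost linearly.

Several questions remain open. For a fixed acceptance ratio, Theorem 3 gives the order of the threshold but not its constant. For ill-conditioned matrices with $\omega^2=o(L)$, we have located the threshold only for arbitrary groups. We do not know whether an efficient algorithm can reach the constant $e/2$. Finally, our results are asymptotic and use normality, so they make no claim about a particular small data set such as the SDG scores.

## Appendix A. Proofs

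Throughout, $g\in\mathbb R^n$ and $h\in\mathbb R^d$ are independent standard Gaussian vectors. We use the following known results.

**(T1) Concentration** [19]. If $f$ is a $b$-Lipschitz function of a standard Gaussian vector, then for $t\ge0$ each of $\mathrm P(f-\mathrm Ef\ge t)$ and $\mathrm P(f-\mathrm Ef\le-t)$ is at most $e^{-t^2/(2b^2)}$.

**(T2) Gordon's theorem** ([11]; [12], Theorem II.1(i)). For compact sets $U\subset\mathbb R^n$ and $V\subset\mathbb R^d$ and a continuous function $\psi$,

$$\mathrm P\Big(\min_{u\in U}\max_{v\in V}\{u^\top Yv+\psi(u,v)\}<t\Big)\le2\,\mathrm P\Big(\min_{u\in U}\max_{v\in V}\{|v|g^\top u+|u|h^\top v+\psi(u,v)\}\le t\Big).$$

By transposition, the same holds with $\min_v\max_u$ on both sides.

**(T3) Neeman's inequality** [10]. Let $a_1,\dots,a_N\in\mathbb R^n$ be unit vectors with nonnegative inner products. If $\gamma(A)=\bar\Phi(b)$, then

$$\mathrm P(Y^\top a_j\notin A\text{ for all }j)\le\mathrm P(a_j^\top g\le b\text{ for all }j).$$

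**(T4) Hypercontractivity** [20]. Let $Z,Z'\sim\gamma$ be jointly Gaussian with cross-covariance $\rho I$. For $\varepsilon>0$, functions $f$ and Borel sets $A$,

$$\big\|\mathrm E[f(Z)\mid Z']\big\|_{L^{1+\varepsilon}}\le\|f(Z)\|_{L^{1+\varepsilon\rho^2}},\qquad\mathrm P(Z\in A,\ Z'\in A)\le\gamma(A)^{2/(1+|\rho|)}.$$

Let $m_N$ be the expected maximum of $N$ independent standard normal variables, so that $m_N\sim\sqrt{2\log N}$. Selecting the largest coordinate of $g$ from each of $k$ disjoint blocks gives the lower bound in

$$\sqrt k\,m_{\lfloor n/k\rfloor}\le\tau_k\le\sqrt{2\log\tbinom nk}.\tag{A1}$$

The upper bound is the usual bound for a Gaussian maximum. Thus $\tau_k\sim\tau$ if $k/n\to0$, and $\tau_k^2/L$ lies between two positive absolute constants for all $k\le n/2$.

### Proof of Lemma 1

Passing to subsequences, we may assume that $k\to\infty$ or that $k$ is constant. Shrinking $A$, we may assume that $p_A:=\gamma(A)=e^{-(1-\varepsilon)L}$.

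Suppose first that $k\to\infty$. Consider only the groups containing a fixed set of $k_0=\lceil k^2/n\rceil=o(k)$ cases. Any two of them satisfy

$$a_S^\top a_{S'}=\sigma_k^2(|S\cap S'|-k^2/n)\ge0 .$$

By the block argument, the maximum of $a_S^\top g$ over these groups has mean at least $k^{-1/2}(k-k_0)m_{\lfloor n/k\rfloor}\sim\tau$. The solution of $\bar\Phi(b)=p_A$ satisfies $b\le\sqrt{1-\varepsilon}\,\tau$. The claim follows from (T3) and (T1).

Suppose next that $k$ is constant. Put $f=\mathbf 1_A/p_A$ and $B_j=n^{j(1-\varepsilon^2/2)}$. For $T\subset S$ with $0<j=|T|<k$, the correlation $\rho_j$ of $Z_S$ and $Z_T$ satisfies

$$\rho_j^2=\frac jk\cdot\frac{1-k/n}{1-j/n}\le\frac jk .$$

The variable $F_T=\mathrm E[f(Z_S)\mid Z_T]$ does not depend on the choice of $S\supset T$. By (T4),

$$\mathrm E[F_T^{1+\varepsilon}]\le p_A^{-\varepsilon(1+\varepsilon)j/k}\le n^{j\varepsilon(1-\varepsilon^2)}.$$

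It follows that

$$\mathrm E[f(Z_S)\mathbf 1_{\{F_T>B_j\}}]\le B_j^{-\varepsilon}\,\mathrm E[F_T^{1+\varepsilon}]\le n^{-j\varepsilon^3/2}.$$

Let $f_S$ equal $f(Z_S)$ if $F_T\le B_{|T|}$ for every nonempty proper subset $T$ of $S$, and zero otherwise. Then $\mathrm Ef_S\to1$.

Let $S\cap S'=T$ have size $0<j<k$. The correlation of $Z_S$ and $Z_{S'}$ is $j/k+O(1/n)$, so their conditional correlation $\rho$ given $Z_T$ is $O(1/n)$. In particular, $p_A^{-2|\rho|}\to1$. The second inequality in (T4), applied conditionally, gives

$$\mathrm E[f_Sf_{S'}]\le p_A^{-2}\,\mathrm E\big[(p_AF_T)^{2/(1+|\rho|)}\mathbf 1_{\{F_T\le B_j\}}\big]\le p_A^{-2|\rho|}B_j\,\mathrm E[F_T]=(1+o(1))B_j .$$

The final bound also holds for $j=0$, by the same argument without conditioning, and for $j=k$, since $1/p_A\le B_k$.

The fraction of pairs of groups with overlap $j$ is $O(n^{-j})$. Hence the average of the $f_S$ has mean tending to one and second moment at most $1+o(1)$. It is therefore positive with high probability. $\square$

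### Proof of Lemma 2

If $\omega\ge3\tau$, then (T1) gives $\mathrm P(R(Z_S)\le\tau)\le e^{-4L}$, and a union bound over all groups suffices. We may therefore assume that $\omega<3\tau$.

Put $\ell=\log(n/k)$ and $j=\lceil k\ell\rceil$. Then $j/n\to0$, $j/k\to\infty$ and $\log(n/j)\sim\ell$. By (A1), $\tau_j\sim\sqrt{2j\ell}$, and so $\omega=o(\tau_j)$.

Let $V$ be the set of unit vectors in $C$. We apply (T2) to $\min_{v\in V}\max_{|T|=j}a_T^\top Yv$. The comparison variable is at least $\max_Ta_T^\top g-R(-h)$. By (T1) and Markov's inequality, with high probability,

$$\max_{|T|=j}v^\top Z_T\ge(1-\eta/2)\tau_j\qquad\text{for all }v\in V.$$

A realizable group $S$ consists of the $k$ largest coordinates of $Yv$ for some $v\in V$. Their average is at least the average of any $j$ coordinates. The average of $Yv$ over a set $T$, minus its overall average, equals $v^\top Z_T/(|T|\sigma_{|T|})$. Hence

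$$R(Z_S)\ge v^\top Z_S\ge\frac{k\sigma_k}{j\sigma_j}\max_{|T|=j}v^\top Z_T\ge(1-\eta/2-o(1))\,\tau.\qquad\square$$

### Proof of Lemma 3

Let $V$ again be the set of unit vectors in $C$, and define

$$\Xi=\Big\{\xi\in\mathbb R^n\ \Big|\ |\xi|=1,\ \sum_t\xi_t=0,\ \xi_t\ge0\ (t\in S),\ \xi_t\le0\ (t\notin S)\Big\}.$$

Suppose that $S$ is not realizable. Strict separation persists under small changes of the weights, so

$$\min_{t\in S}(Yv)_t\le\max_{t\notin S}(Yv)_t\qquad\text{for every }v\in C.$$

Apply the minimax theorem on $\{v\in C\mid|v|\le1\}$ and the pairs of probability vectors on $S$ and $S^c$. It gives $\xi\in\Xi$ with $\xi^\top Yv\le0$ for all $v\in V$.

Write $a=a_S$. Given $Z_S=z$, the matrix $Y$ is distributed as $az^\top+(I-aa^\top)W$, where $W$ is standard Gaussian. Decompose $\xi\in\Xi$ as $ba+u$ with $u\perp a$. Then

$$b=\sigma_k\sum_{t\in S}\xi_t=\sqrt{1-|u|^2},\qquad\xi^\top Yv=u^\top Wv+b\,z^\top v .$$

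By (T2), the probability in the lemma is at most $2\mathrm P(D\le1)$, where

$$D=\min_{\xi\in\Xi}\max_{v\in V}\{g^\top u+|u|\,h^\top v+b\,z^\top v\}.$$

We first bound $g^\top u$. Put $s=\sqrt{2\log(n/k)}$ and

$$Q=\Big(\sum_{t\in S}g_t^2\Big)^{1/2}+\Big(\sum_{t\notin S}\{(g_t-s)^+\}^2\Big)^{1/2}+|g^\top a| .$$

We have $s\sum_{t\notin S}|\xi_t|=sb/\sigma_k\le\tau b$. Using $g_t\le s+(g_t-s)^+$ for $t\notin S$ and the Cauchy–Schwarz inequality, we obtain

$$g^\top u\ge-\tau b-Q\qquad\text{for all }\xi\in\Xi.\tag{A2}$$

The function $Q$ is 3-Lipschitz in $g$. Since $\mathrm E\{(g_t-s)^+\}^2\le e^{-s^2/2}=k/n$, its mean is at most $3\sqrt k=o(\tau)$.

We next choose $v$. Let $v_0=\Pi z/R(z)$, and consider the event

$$R(h)\ge\eta\tau/2,\qquad h^\top v_0\ge-\eta^2\tau/12,\qquad Q\le\eta^2\tau/32 .$$

By (T1) and $\omega\ge\eta\tau$, it fails with probability at most $3e^{-\kappa'\tau^2}$ for large $n$, where $\kappa'>0$ depends only on $\eta$.

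On this event, put $v_1=\Pi h/R(h)$, and let $v\in V$ be the normalization of $v_0+(\eta/3)v_1$. Since $z\in K$, we have $z^\top v_1\ge0$. Therefore

$$z^\top v\ge\frac{(1+\eta)\tau}{1+\eta/3}\ge\Big(1+\frac\eta2\Big)\tau,\qquad h^\top v\ge\frac{\eta^2\tau/12}{1+\eta/3}\ge\frac{\eta^2\tau}{16}.$$

Combining these bounds with (A2) and $b+|u|\ge1$ gives

$$D\ge\min_{\xi\in\Xi}\Big\{\frac{\eta\tau}2b+\frac{\eta^2\tau}{16}|u|\Big\}-Q\ge\frac{\eta^2\tau}{32}>1$$

for large $n$. All estimates are uniform in $z$. $\square$

### Proof of Theorem 3

(a) We use the normalized notation

$$\langle a,b\rangle=\frac{a^\top b}d,\qquad\|a\|_p^p=\frac1d\sum_i|a_i|^p,\qquad\|a\|_\Sigma^2=\langle a,\Sigma a\rangle .$$

Powers of vectors are taken coordinatewise. Put $\theta=1/(256M^2)$.

*Step 1: properties of the sample.* There are $B,b>0$, depending only on $M$, such that with high probability the following hold for all $s\ne t$:

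(P1) $\|x_{(t)}-x_{(s)}\|_8\le B$.

(P2) Fewer than $\theta d/2$ coordinates of $x_{(t)}-x_{(s)}$ have absolute value at most $b$.

The norm in (P1) has mean $O(\sqrt M)$ and is a $\sqrt{2M}\,d^{-1/8}$-Lipschitz function of a standard Gaussian vector. Since $d^{1/4}\ge\log n$, (T1) and a union bound give (P1). Any $j$ coordinates of $x_{(t)}-x_{(s)}$ have joint density at most $(M/4\pi)^{j/2}$. Thus (P2) fails with probability at most $n^22^d(b\sqrt M)^{\lceil\theta d/2\rceil}$, which tends to zero for small $b$.

Put $B_1=64B^2/\varepsilon$, and fix $\mu$ such that

$$\frac{\mu b^2\theta}{4M}>1+4MB_1.\tag{A3}$$

Next fix $0<\eta\le1/8$ so small that

$$B\eta\le\frac\varepsilon2,\qquad\eta(1+B_1)\sqrt M\le1,\qquad3\mu\sqrt\eta\le\frac1{8\sqrt M},\qquad3\sqrt{M\eta}\le\frac1{24\sqrt M}.$$

By (A1), we can choose $c_M\le1$ such that $d\le c_ML$ implies $2\sqrt d\le\eta\tau_k$. Then, with high probability,

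(P3) $(1-\eta)\|w\|_\Sigma\le\max_S\langle w,u_S\rangle\le(1+\eta)\|w\|_\Sigma$ for all $w\in\mathbb R^d$.

Indeed, it suffices that $\max_Sv^\top Z_S$ be within $2\sqrt d$ of $\tau_k$ for every unit vector $v$. The lower bound follows from (T2) and (T1), with comparison variable $\max_Sa_S^\top g-|h|$. The upper bound follows from (T1) and Chevet's inequality [21], which gives $\mathrm E\max_S|Z_S|\le\tau_k+\sqrt d$.

Assume (P1)–(P3) from now on. Taking $w=u_S$ in (P3) gives $\|u_S\|_2\le(1+\eta)\sqrt M$. We also have $k\zeta^2\le\eta^2$ and $k\ge L/\log n\ge d^{3/4}$. Hence every exchange vector $\xi=\zeta(x_{(t)}-x_{(s)})$ satisfies

$$\max_i|\xi_i|\le B\zeta d^{1/8}\le\frac\varepsilon2\,d^{-1/4}.\tag{A4}$$

*Step 2: termination.* Taking $y=\min_iu_i-\varepsilon$ in (6) shows that

$$\min_iu_i-4\varepsilon/3\le\Psi_0(u)\le\min_iu_i .$$

By (P3), $0\le\Psi_1(u_S)\le2$. Thus the values $\Psi(u_S)$ lie in an interval of length $O(\sqrt d)$. Since $\zeta^{-2}\le k\tau_k^2/d\le2n^2/d$, there are $O(n^2)$ exchanges.

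*Step 3: the stopping condition.* Let $u,y,v,w$ be the final values. Put $\rho_i=\varepsilon/(u_i-y)$ and $\beta=\rho^4$, so that $w=\beta+\mu v$. Stationarity in $y$ gives $\langle\mathbf 1,\beta\rangle=1$. Consequently $\|\rho\|_4=1$, $\|\beta\|_2\ge1$, $u_i-y\ge\varepsilon d^{-1/4}$, and

$$\langle\beta,u\rangle=y+\varepsilon\langle\mathbf 1,\rho^3\rangle<\min_iu_i+\varepsilon.\tag{A5}$$

By (A4), $|\xi_i|\le(u_i-y)/2$. Keeping $y$ fixed in (6), Taylor's theorem gives

$$\Psi_0(u+\xi)-\Psi_0(u)\ge\langle\beta,\xi\rangle-\frac{64}\varepsilon\langle\rho^5,\xi^2\rangle .$$

Hölder's inequality and (P1) give

$$\langle\rho^5,\xi^2\rangle\le\|\beta\|_2\|\rho\|_4\|\xi\|_8^2\le B^2\zeta^2\|\beta\|_2 .$$

Put $D(\xi)=\Psi_1(u+\xi)-\Psi_1(u)-\langle v,\xi\rangle\ge0$. The stopping condition implies that every exchange from the final group satisfies

$$\langle w,\xi\rangle\le\zeta^2(1+B_1\|\beta\|_2)-\mu D(\xi).\tag{A6}$$

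*Step 4: there is no reversal.* For any group $S'$, the difference $u_{S'}-u$ is a sum of at most $k$ exchange vectors from the final group. Also $\|\beta\|_2\le\|w\|_2\le\sqrt M\|w\|_\Sigma$. Summing (A6) gives

$$\langle w,u_{S'}-u\rangle\le\eta^2(1+B_1)\sqrt M\,\|w\|_\Sigma\le\eta\|w\|_\Sigma .$$

By (P3), the vector $\hat w=w/\|w\|_\Sigma$ therefore satisfies $\langle\hat w,u\rangle\ge1-2\eta$.

The optimality conditions for $v$ are $u\le\Sigma v$, with equality in each coordinate where $v_i>0$. They give $\|v\|_\Sigma^2=\langle v,u\rangle$, so $\|v\|_\Sigma\le1+\eta$ by (P3). They also give $\langle\hat w,\Sigma v\rangle\ge1-2\eta$. Hence

$$\|\hat w-v\|_\Sigma\le3\sqrt\eta.\tag{A7}$$

Write $\beta=\nu\hat w+f$, where $\nu=\|w\|_\Sigma-\mu$ and $f=\mu(\hat w-v)$. Then $\|f\|_\Sigma\le1/(8\sqrt M)$ and $\|f\|_2\le1/8$. Since $\langle\mathbf 1,\beta\rangle=1$ and $0<\langle\mathbf 1,\hat w\rangle\le\sqrt M$, we obtain

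$$\nu\langle\mathbf 1,\hat w\rangle\ge\frac78,\qquad\nu\ge\frac7{8\sqrt M}.\tag{A8}$$

In particular, $\|f\|_\Sigma\le\nu/7$. Applying (P3) to $-f$ gives

$$\langle\beta,u\rangle\ge(1-2\eta)\nu-(1+\eta)\nu/7\ge\nu/2 .$$

By (A5) and (A8), $\min_iu_i>\nu/2-\varepsilon>0$. The final group is reversal-free.

*Step 5: the separation is strict.* The last inequality also gives $\nu\le2(\|u\|_2+\varepsilon)\le3\sqrt M$. Therefore

$$\|\beta\|_2\le\nu\sqrt M+1/8\le4M .$$

From (A7) and (A8),

$$\langle\mathbf 1,v\rangle\ge\frac7{24\sqrt M}-3\sqrt{M\eta}\ge\frac1{4\sqrt M}=\varepsilon .$$

Since $\|v\|_2\le2\sqrt M$, the Cauchy–Schwarz inequality shows that the set $I=\{i\mid v_i\ge\varepsilon/2\}$ has at least $\theta d$ elements.

Let $\xi_I$ agree with $\xi$ on $I$ and vanish elsewhere. By (A4), $v+\xi_I/M\ge0$, so this vector is admissible in the definition of $\Psi_1(u+\xi)$. Using $u=\Sigma v$ on $I$, and then (P2), we find

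$$D(\xi)\ge\frac{\|\xi_I\|_2^2}M-\frac{\|\xi_I\|_\Sigma^2}{2M^2}\ge\frac{\|\xi_I\|_2^2}{2M}\ge\frac{\zeta^2b^2\theta}{4M}.$$

Now (A3) and (A6) give $\langle w,\xi\rangle<0$ for every exchange. That is, $w^\top x_{(t)}<w^\top x_{(s)}$ for all $s\in S$ and $t\notin S$, so $w$ realizes the final group.

(b) On the event $x>0$ we have $\sum_ix_i=\sum_i|x_i|$. Both sums are $\sqrt{Md}$-Lipschitz functions of $Z$. The first has mean zero, and the second has mean at least $3d/(4\sqrt M)$. Comparing each with $d/(2\sqrt M)$ and using (T1), we obtain

$$\mathrm P(x>0)\le2e^{-d/(32M^2)}.$$

For $k\le n/2$ there are at most $e^{3L}$ groups, and $L\to\infty$. A union bound proves the claim. $\square$
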